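# Constrained Path Search with Non-Monotone Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained path search with submodular maximization (CPS-SM) asks for a source–target path that respects a budget limit and whose node set has the largest submodular score. For paths with $c$ nodes, Chen et al. obtained the approximation ratio $\alpha^c$ ($\alpha>1$) in exponential worst-case time, and Belgi and Nutov recently obtained $O(\log c)$ in polynomial time. Both guarantees need a monotone score. We remove this assumption and treat every nonnegative submodular function given by a value oracle, without exceeding the budget. On all directed graphs we give a randomized polynomial-time algorithm with ratio $O(q+\log c)=O(c)$, where $q$ counts the nodes of an optimal path that can have a negative marginal value. Our main algorithm is deterministic and has ratio $O(\sqrt c\log c)$ in polynomial time on acyclic graphs. It has the same ratio on any graph with positive edge budgets when the limit exceeds the shortest distance by $O(\sqrt c)$ times the smallest edge budget. On acyclic graphs, time $n^{O(\beta)}$ improves the ratio to $O((1+\sqrt{c/\beta})\log c)$. An oracle lower bound shows that this trade-off is optimal for every $\beta$, up to a polylogarithmic factor.**

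## I. Introduction

Route planning often has to balance the cost of a route against the value of the places it visits. The CPS-SM problem, also called submodular orienteering, models this value by a submodular function of the visited nodes [1], [2]. Chen et al. [1] solve it by label search. Their main result [1, Theorem 2] is that the algorithm SDD returns at least a $(1/\alpha)^c$ fraction of the optimum, where $c$ bounds the number of intermediate nodes on a feasible path. The best known polynomial-time ratio is $O(\log c)$, due to Belgi and Nutov [3].

These results assume that visiting one more node never lowers the score. In [1], this is used in the last step of Lemma 1. Several natural objectives violate the assumption. A sensing robot may maximize the mutual information between visited and unvisited locations [7]. A salesperson may count referrals from visited to unvisited households, which is a directed cut function. For such objectives SDD has no finite ratio.

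**Example 1.** *Take the edges $v_s\to x$, $x\to z$, $v_s\to y$ and $z\to v_t$ with budget 1, the edge $y\to z$ with budget 2, and the limit $\Delta=4$. The function*
$$f(S)=M\cdot\mathbf 1[x\in S,\ v_t\notin S]+\mathbf 1[y\in S]$$
*is nonnegative and submodular. At $z$, the partial path through $x$ is cheaper and has score $M$, while the one through $y$ has score 1. For any $\alpha>1$ and large enough $M$, SDD discards the latter. It returns score 0, although the optimum is 1.*

The difficulty is that a path cannot simply drop a harmful node. It must go around the node, and the detour consumes budget and visits other nodes.

We therefore evaluate a partial solution by its *guaranteed score*: the least value of any node set that contains the nodes visited and omits the nodes ruled out. This score is monotone and submodular in each of the two sets. Once the nodes to avoid are chosen, a monotone algorithm can choose the nodes to visit. Our main task is to build a small family of sets to avoid, and to let each section of the path use its own member of this family.

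The table lists the resulting bounds. Ratio $\rho$ means a score of at least $OPT/\rho$, and $n$ is the number of nodes in the graph.

| Source | Objective | Graphs | Ratio | Time |
|---|---|---|---|---|
| [1] | monotone | all | $\alpha^c$ | exponential |
| [3] | monotone | all | $O(\log c)$ | polynomial |
| Theorem 1 | nonnegative | all | $O(q+\log c)$ | randomized polynomial |
| Corollary 1 | nonnegative | acyclic | $O((1+\sqrt{c/\beta})\log c)$ | $n^{O(\beta)}$ times a polynomial |
| Theorem 3 | nonnegative | acyclic | lower bound $\Omega(\sqrt{c/\beta}/\log^{3/2}c)$ | $n^{O(\beta)}$ oracle calls |

**Contributions.** i) We give what is, to our knowledge, the first approximation guarantee for CPS-SM with arbitrary nonnegative submodular objectives. It holds on all directed graphs. ii) We give a deterministic label algorithm (Theorem 2) that reduces the linear loss to a square root on acyclic graphs and on queries with little spare budget. iii) We show that its trade-off between time and accuracy is nearly optimal on acyclic graphs.

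We use [3] as a subroutine, and for monotone objectives our ratio has the same order as theirs. For unrestricted queries on graphs with cycles, a gap between roughly $\sqrt c$ and $c$ remains.

## II. Related Work

Chekuri and Pál [2] gave a logarithmic ratio for monotone objectives in quasi-polynomial time. In polynomial time, Rohwedder and Zenklusen [4] obtained $O(n^\varepsilon)$, and Rohwedder [5] obtained $2^{O(\sqrt{\log n\log\log n})}$. Belgi and Nutov [3] reached $O(\log c)$ by adapting an exchange technique of Hajiaghayi and Yun. Under complexity assumptions, no ratio $o(\log n/\log\log n)$ is possible [6], so little room is left in the monotone case.

Non-monotone objectives admit constant ratios under matroid independence and knapsack constraints [8], where elements can be dropped freely. Vondrák [9] showed that matroid base constraints admit no constant ratio with polynomially many oracle calls. Our lower bound embeds his type of constraint in a graph and makes the gap quantitative, using hidden random sets as in Svitkina and Fleischer [10].

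Our algorithms also use several known tools. The function that we call the guaranteed score appears in Oum and Seymour's work on branch-width [11]. Random deletion is a form of random separation [12], and we derandomize it with the hash functions of [13]. Bisection on the budget is from [2], and geometric classes of labels are standard in multi-criteria path search [14]. A dynamic program over $d$ sections with an additive loss of about $d$ appears for monotone objectives in [4, Appendix A]. The balance between large and small sets in Lemma 5 resembles the elementary algorithms for dense subgraphs [15].

## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes and nonnegative integer edge budgets. As in [1], a path may repeat nodes. Its budget score $BS(P)$ is the sum of its edge budgets. In set expressions, a path stands for its node set.

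The objective $f:2^{\mathcal V}\to\{0,1,\dots,F\}$ is given by a value oracle and satisfies $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. It need not be monotone. "Polynomial" means polynomial in the size of the graph and query and in $\log F$.

**Definition 1. CPS-SM.** *Given a query $\langle v_s,v_t,\Delta\rangle$ with integer $\Delta$, a path from $v_s$ to $v_t$ is feasible if $BS(P)\le\Delta$. The goal is a feasible path maximizing $f(P)$.*

We assume that a feasible path exists. We attach a new source and a new target by zero-budget edges and let $f$ ignore them. Thus $v_s$ has no incoming edge and $v_t$ has no outgoing edge. Fix an optimal path $O$, put $OPT=f(O)$, and let $c$ be the number of distinct nodes of $O$. Up to an additive constant, this is at most the parameter $c$ of [1].

**Definition 2. Harmful Node.** *A node $v$ is harmful if $f(\mathcal V)<f(\mathcal V\setminus\{v\})$. Let $K$ be the set of harmful nodes, and let $q=|O\cap K|$.*

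By submodularity, adding a node outside $K$ never lowers $f$. In particular, $f$ is monotone exactly when $K=\emptyset$. Our algorithms compute $K$, but need to know neither $c$ nor $q$.

We use two published results. First, a submodular function can be minimized in polynomial time [16]. The second is the following.

**Monotone search** [3, Theorem 3(i)]. *There are a constant $C_0\ge1$ and a deterministic polynomial-time algorithm with the following property. The input is a directed graph with nonnegative lengths, nodes $u,v$ (possibly equal), a limit $B$, an integer $k\ge2$, and a monotone submodular $g$ with $g(\emptyset)=0$. The algorithm reports infeasibility or returns a $u$–$v$ path $S$ of length at most $B$. For every set $A$ of at most $k$ nodes lying on one such path, $g(S)\ge g(A)/(C_0\log_2k)$.*

We always run it for all $2\le k\le n$ and keep the best result. Put $\lambda=2C_0\log_2c$.

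## IV. Randomized Algorithm RDS

We begin with the score that replaces $f$ on partial solutions.

**Definition 3. Guaranteed Score.** *For disjoint $A,X\subseteq\mathcal V$, let*
$$h(A,X)=\min\{f(T):A\subseteq T\subseteq\mathcal V\setminus X\}.$$

One submodular minimization evaluates $h$.

**Lemma 1.** *The function $h$ is nonnegative, and it is nondecreasing and submodular in each argument. Moreover, $h(A,\mathcal V\setminus A)=f(A)$ and $h(A,X)=h(A,X\cap K)$.*

**Proof.** Nonnegativity, monotonicity and the first identity follow from the definition. Let $T,T'$ attain $h(A,X)$ and $h(A',X')$. Applying submodularity to $T$ and $T'$ gives
$$h(A,X)+h(A',X')\ge h(A\cup A',X\cap X')+h(A\cap A',X\cup X').$$
Taking $X=X'$ or $A=A'$ proves submodularity in each argument.

Finally, let $T$ attain $h(A,X\cap K)$. The nodes of $T\cap X$ are not harmful, so $h(A,X)\le f(T\setminus X)\le f(T)$. The reverse inequality is monotonicity. ■

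In particular, $h$ is subadditive in each argument. We also need a standard sampling bound.

**Lemma 2.** *Let $g$ be nonnegative, monotone and submodular on the subsets of $Y$. If a random set $X\subseteq Y$ contains each element with probability at least $p\in[0,1]$, then $\mathbb E\,g(X)\ge p\,g(Y)$.*

**Proof.** Order $Y$, and let $m_y\ge0$ be the marginal value of $y$ with respect to all earlier elements. Then $g(X)\ge g(\emptyset)+\sum_{y\in X}m_y$, with equality for $X=Y$. Take expectations. ■

The next lemma lets us compete with a subpath whose budget we do not know.

**Lemma 3.** *Let $\mathcal G'$ be a subgraph of $\mathcal G$, and let $g$ be monotone and submodular on its nodes, with values in $\{0,\dots,F\}$. In polynomial time we can compute a list $List(\mathcal G',u,v,g)$ of $u$–$v$ paths in $\mathcal G'$ with the following property. For every $u$–$v$ path $Q$ in $\mathcal G'$ with $BS(Q)\le\Delta$ and every $A\subseteq Q$ with $|A|\le c$, some listed path $S$ satisfies*
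$$BS(S)\le BS(Q),\qquad g(S)\ge g(A)/\lambda.$$

**Proof.** Since $\lambda\ge1$, it suffices to treat $g-g(\emptyset)$, so assume $g(\emptyset)=0$. List a cheapest path, if one exists. This handles $g(A)=0$.

For each $z=1,2,4,\dots\le F$, call an integer $B$ *successful* if monotone search with limit $B$ returns value at least $z$. Regard $-1$ as unsuccessful. If $\Delta$ is successful, bisection finds a successful $B\le\Delta$ such that $B-1$ is unsuccessful. This does not require success to be monotone in $B$. List the path returned for $B$.

If $g(A)>0$, take the largest such $z\le\lceil 2g(A)/\lambda\rceil$. Then $z\ge g(A)/\lambda$. Values are integers, so every limit in $[BS(Q),\Delta]$ is successful. Hence the limit found is at most $BS(Q)$. ■

Our first algorithm, RDS (Random Deletion Search), removes random harmful nodes and maximizes the guaranteed score in the remaining graph.

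**Algorithm 1: RDS**

**Input:** $\mathcal G$, $\langle v_s,v_t,\Delta\rangle$, an integer $T\ge2$

1. Record a cheapest path from $v_s$ to $v_t$.
2. For each $\theta=2,4,8,\dots\le4n$, repeat lines 3–4 a total of $4\theta T$ times.
3. Put each node of $K$ into $X$ independently with probability $1/\theta$.
4. Record the feasible paths in $List(\mathcal G-X,v_s,v_t,h(\cdot,X))$.
5. Return the recorded path with the largest value of $f$.

**Theorem 1.** *On every directed graph, RDS has ratio $O((1+q/\log T)\log c)$ with probability at least $3/4$.*

**Proof.** Let $\theta$ be the least power of two with $\theta\ge\max\{2,2q/\log_2T\}$. A trial has $X\cap O=\emptyset$ with probability $(1-1/\theta)^q\ge4^{-q/\theta}\ge1/T$.

Condition on this event. Lemmas 1 and 2 give
$$\mathbb E\,h(O,X)\ge h(O,K\setminus O)/\theta=OPT/\theta.$$
Since $h(O,X)\le OPT$, we have $h(O,X)\ge OPT/(2\theta)$ with conditional probability at least $1/(2\theta)$. In that case Lemma 3 supplies a feasible path $S$ avoiding $X$, and
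$$f(S)\ge h(S,X)\ge OPT/(2\theta\lambda).$$
All $4\theta T$ trials fail with probability at most $e^{-2}<1/4$. ■

**Complexity Analysis.** The running time is $T$ times a polynomial. With $T=n\ge c$, the ratio is $O(q+\log c)$, and it is $O(\log c)$ whenever $q=O(\log n)$.

## V. Deterministic Algorithm GSD

RDS loses a factor linear in $q$ because one deleted set must spare the whole optimal path. The algorithm GSD (Guaranteed-Score Dominance) scans the nodes in a fixed order and deletes a separate set in each section. It has an integer parameter $\beta\ge1$.

**Definition 4. Break and Block.** *Order the nodes as $v_1=v_s,v_2,\dots,v_n=v_t$. Put $V_p=\{v_1,\dots,v_p\}$, and call $(p,p']=V_{p'}\setminus V_p$ an interval. A position $p\in\{1,\dots,n\}$ is a break if no edge of $O$ enters $V_p$ from outside. A block is an interval between consecutive breaks. Let $\kappa$ be the largest number of harmful nodes of $O$ in a block.*

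Positions $1$, $n-1$ and $n$ are always breaks. If $J$ is an interval between two breaks, the visits of $O$ to $J$ are consecutive. They form a possibly empty subpath $O_J$. We call $J$ a *span* if $O_J$ is nonempty. Breaks and spans are used only in the analysis.

**Definition 5. Label.** *A label is a pair $(P,p)$, where $P$ is a path from $v_s$ inside $V_p$. Its score is $GS(P,p)=h(P,V_p\setminus P)$.*

Set $\alpha=1+1/n$. Two labels belong to the same *class* if they agree in $p$, in their last node, and in $\lfloor\log_\alpha GS\rfloor$, where $\log_\alpha0=-\infty$. To *offer* a label means to store it if its class is empty, or to replace the stored label if the new one has a smaller budget score. Thus every offered label is *$\alpha$-dominated* by the label finally stored in its class: the stored label costs no more and has at least $1/\alpha$ times its score.

**Definition 6. Deletion Family.** *The family $\mathcal X$ consists of the following subsets of $K$.*

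1. *Basic sets: $J\cap K$ for every interval $J$, and all subsets of $K$ with at most $\beta$ nodes.*
2. *Unions of at most $\beta$ hash sets. Fix a prime $\pi\in(n,2n]$. For $1\le r\le n$, $1\le a<\pi$ and $0\le j<4r$, the hash set is*
$$H_{r,a,j}=\{v_i\in K:(ai\bmod\pi)\bmod4r=j\}.$$
3. *Detour sets. For every interval $J$, nodes $u,v\in J$ and $1\le r\le n$, put $\tau=\lceil\sqrt{r\beta}\rceil$ and $U_0=J\cap K$. Consider $u$–$v$ paths in the induced graph $\mathcal G[J]$. Let $R_1$ be a cheapest one with at most $r$ nodes of $U_0$. For $i\ge1$, put $U_i=U_{i-1}\cap R_i$, and let $R_{i+1}$ be a cheapest one that misses at least $\tau$ nodes of $U_i$. Stop when the required path does not exist. The detour sets are the sets $U_{i-1}\setminus U_i$.*

**Algorithm 2: GSD**

**Input:** $\mathcal G$, $\langle v_s,v_t,\Delta\rangle$, an order of the nodes, $\beta$

1. Build $\mathcal X$ and offer $(\langle v_s\rangle,1)$.
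2. For $p=1,\dots,n-1$ and each stored label $(P,p)$, do lines 3–6.
3. For each $p'>p$ and $X'\in\mathcal X$, put $J=(p,p']$ and $X=X'\cap J$, and do lines 4–6.
4. For $S\subseteq J\setminus X$, define $g(S)=h(P\cup S,(V_p\setminus P)\cup X)-GS(P,p)$.
5. For all $u,v\in J\setminus X$ such that $u$ is an out-neighbor of the last node of $P$, compute $List(\mathcal G[J\setminus X],u,v,g)$.
6. For each listed $S$, offer the concatenation $(P\to S,p')$ if $BS(P\to S)\le\Delta$.
7. Return the best path among the stored labels with position $n$ and last node $v_t$.

By Lemma 1, the function in line 4 meets the conditions of Lemma 3. Monotonicity of $h$ also gives
$$GS(P\to S,p')\ge GS(P,p)+g(S).\tag{1}$$

Our main result is the following.

**Theorem 2.** *For every directed graph, every nonnegative submodular objective, every order and every integer $\beta\ge1$, GSD returns a feasible path with ratio*
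$$O\Big(\big(1+\sqrt{q/\beta}+\kappa/\beta\big)\log c\Big).$$
*It is deterministic, and its running time is $n^{O(\beta)}$ times a polynomial.*

We first identify parts of the optimal score that one extension can collect.

**Definition 7. Recoverable Pair.** *Let $J$ be a span, $A\subseteq O_J$, $Y\subseteq J\setminus O$ and $\theta\ge1$. The pair $(A,Y)$ is $\theta$-recoverable in $J$ if there is a random set $X=X'\cap J$, with $X'\in\mathcal X$, such that:*

- *each node of $Y\cap K$ lies in $X$ with probability at least $1/\theta$;*
- *for every outcome, $\mathcal G[J\setminus X]$ has a path that contains $A$, has the same ends as $O_J$, and costs at most $BS(O_J)$.*

In the next two lemmas, $J$ is a span and $r=\max\{1,|O_J\cap K|\}$.

**Lemma 4.** *The pair $(O_J,J\setminus O)$ is $(1+8r/\beta)$-recoverable in $J$.*

**Proof.** Choose $a$ and $j$ uniformly. If distinct nodes $v_i,v_{i'}$ have the same hash value, then $(ai\bmod\pi)-(ai'\bmod\pi)$ is a nonzero multiple of $4r$ of absolute value below $\pi$. There are at most $(\pi-1)/(2r)$ such numbers, and each arises from at most one $a$. The collision probability is therefore at most $1/(2r)$.

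A node $y\in K\setminus O_J$ thus collides with no node of $O_J\cap K$ with probability at least $1/2$. Hence, with probability at least $p=1/(8r)$, the set $H_{r,a,j}$ contains $y$ and misses $O_J$.

Draw $\beta$ hash sets independently, and let $X'$ be the union of those that miss $O_J$. The path $O_J$ always survives, and
$$\Pr[y\in X']\ge1-(1-p)^\beta\ge1-\frac1{1+p\beta}=\frac1{1+8r/\beta}.\qquad■$$

The loss drops to a square root when the nodes to visit and the nodes to avoid lie on opposite sides of a break.

**Lemma 5.** *Suppose that a break splits $J$ into possibly empty intervals $J'$ and $J''$, in either order. Then $(O_{J'},J''\setminus O)$ is $(2+2\sqrt{r/\beta})$-recoverable in $J$.*

**Proof.** Put $Q=O_{J''}$. If $Q$ is empty, take $X=J''\cap K$ and the path $O_J$. Otherwise, consider the detour sets built for $J''$, the two ends of $Q$, and $r$.

The path $Q$ is a candidate for $R_1$, so $R_1$ exists and $BS(R_1)\le BS(Q)$. As long as $|U_i\setminus Q|\ge\tau$, the path $Q$ is also a candidate for $R_{i+1}$. Then $BS(R_{i+1})\le BS(Q)$ and $|U_{i+1}|\le|U_i|-\tau$. Since $|U_1|\le r$, there is a first index $i\ge1$ with $|U_i\setminus Q|<\tau$, and
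$$i\le1+r/\tau\le1+\sqrt{r/\beta}.$$

The set $U_i\setminus Q$ has at most $\tau-1<\sqrt{r\beta}$ nodes. Split it into at most $1+\sqrt{r/\beta}$ basic sets, each of which $Q$ avoids. Add the detour sets $U_{j-1}\setminus U_j$ for $1\le j\le i$, each of which the corresponding $R_j$ avoids. Together these sets cover $(J''\cap K)\setminus O$.

Let $X$ be one of them, chosen uniformly. In $O_J$, replace $Q$ by the path that avoids $X$. The ends stay the same, and the budget does not increase. Since $X\subseteq J''$, the resulting path avoids $X$ and contains $O_{J'}$. ■

We next show that GSD collects recoverable pairs from many spans at once. Let $ALG$ be the score of its output.

**Lemma 6.** *Let the spans $J_1,\dots,J_d$ partition $(1,n]$ from left to right. If $(A_i,Y_i)$ is $\theta$-recoverable in $J_i$ for every $i$, then GSD returns a feasible path and*
$$\sum_{i=1}^d h(A_i,Y_i)\le e\,(\theta\lambda+d)\,ALG.$$

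**Proof.** Write $J_i=(p_{i-1},p_i]$. We construct stored labels $(P_i,p_i)$ with scores $s_i$, starting from $(\langle v_s\rangle,1)$. The path $P_i$ will have the same last node as the prefix of $O$ inside $V_{p_i}$, and will cost no more than that prefix.

Suppose that $P_{i-1}$ is given. For disjoint $A,X\subseteq J_i$, put
$$h_i(A,X)=h\big(P_{i-1}\cup A,\ (V_{p_{i-1}}\setminus P_{i-1})\cup X\big)-s_{i-1}.$$
By Lemma 1, $h_i$ is nonnegative, and it is monotone and submodular in each argument. The same lemma gives
$$h_i(A_i,Y_i\cap K)\ge h(A_i,Y_i\cap K)-s_{i-1}=h(A_i,Y_i)-s_{i-1}.$$
Take the random set $X$ of Definition 7 and apply Lemma 2 to $X\cap Y_i\cap K$. Some outcome satisfies $h_i(A_i,X)\ge h_i(A_i,Y_i\cap K)/\theta$.

GSD tries this $X$ with the interval $J_i$ and the two ends of $O_{J_i}$. Apply Lemma 3 to the path provided by Definition 7. The list contains a path $S$ with $BS(S)\le BS(O_{J_i})$ whose gain $\gamma_i=h_i(S,X)\ge0$ satisfies
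$$h(A_i,Y_i)\le\theta\lambda\gamma_i+s_{i-1}.\tag{2}$$
The path $P_{i-1}\to S$ costs no more than the corresponding prefix of $O$, so it is offered. Let $(P_i,p_i)$ be the label finally stored in its class. Offers go only to later positions, so this label is in place when position $p_i$ is processed.

By (1), $\alpha s_i\ge s_{i-1}+\gamma_i$, and therefore $\alpha^is_i\ge\alpha^{i-1}s_{i-1}+\gamma_i$. It follows that $\sum_i\gamma_i$ and every $s_i$ are at most $\alpha^ds_d$. The path $P_d$ is feasible, and $s_d=f(P_d)\le ALG$. Also $d\le n$, so $\alpha^d\le e$. Summing (2) completes the proof. ■

**Proof of Theorem 2.** Put $\mu=1+\sqrt{q/\beta}$, and choose $d=2^\ell$ with $\mu\le d<2\mu$. For $0\le i<d$, let $p_i$ be the first break such that $V_{p_i}$ contains at least $iq/d$ harmful nodes of $O$. Put $p_d=n$.

By minimality, $V_{p_i}$ contains at most $iq/d+\kappa$ such nodes. Every nonempty interval $(p_{i-1},p_i]$ meets $O$. For $i<d$ this again follows from minimality, and for $i=d$ the interval contains $v_t$.

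Make these $d$ intervals the leaves of a complete binary tree, in which each parent is the union of its children. The root has depth 0. At depth $j$, the nonempty intervals are at most $2^j$ spans that partition $(1,n]$. For each of them, the parameter $r$ of Lemmas 4 and 5 is at most
$$r_j=q/2^j+\kappa+1.$$

Let $\varphi(J)=h(O_J,J\setminus O)$ for nonempty $J$, and let $\varphi(\emptyset)=0$. Since $f$ ignores $v_s$, the root has $\varphi=OPT$. For a span $J$ with children $J',J''$, we have
$$\varphi(J)\le\varphi(J')+\varphi(J'')+h(O_{J'},J''\setminus O)+h(O_{J''},J'\setminus O).\tag{3}$$
This is trivial if a child is empty. Otherwise it follows from subadditivity in each argument.

Expand (3) down to the leaves. Lemmas 4 and 6 bound the sum of the leaf terms. At each depth $j<\ell$, Lemmas 5 and 6 bound each of the two sums of cross terms. We obtain
$$OPT\le e\,ALG\Big[\lambda\big(1+8r_\ell/\beta\big)+d+2\sum_{j<\ell}\Big(\lambda\big(2+2\sqrt{r_j/\beta}\big)+2^j\Big)\Big].$$
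Here $r_\ell/\beta\le\mu+\kappa/\beta$, and
$$\sum_{j<\ell}\sqrt{r_j/\beta}\le4\sqrt{q/\beta}+\ell\sqrt{\kappa/\beta+1}\le4\mu+\tfrac12\big(\ell^2+\kappa/\beta+1\big).$$
Since $\ell\le\ell^2\le2d<4\mu$ and $\sum_{j<\ell}2^j<d$, the bracket is $O(\lambda(\mu+\kappa/\beta))$. This is the claimed ratio. The running time is bounded below. ■

**Complexity Analysis.** There are $O(n^3\log(F+2))$ label classes and $n^{O(\beta)}$ deletion sets. Each $R_i$ is a cheapest path with a bound on the number of its nodes in a given set. Erasing cycles increases neither this number nor the budget, so we may count visits instead of distinct nodes. A shortest-path computation on pairs (node, number of visits) then finds $R_i$. Each call to $List$ takes polynomial time, so the total is $n^{O(\beta)}$ times a polynomial.

It remains to choose the order. Let $b_{min}$ be the smallest budget of an original edge, and let $\sigma=\Delta-\mathrm{dist}(v_s,v_t)$ be the spare budget.

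**Corollary 1.** *With a suitable order, computable in polynomial time, GSD has the following ratios.*

*(i) On acyclic graphs, $O((1+\sqrt{q/\beta})\log c)$.*

*(ii) On all directed graphs with $b_{min}>0$, $O\big((1+\sqrt{q/\beta}+\sigma/(\beta b_{min}))\log c\big)$.*

*In particular, $\beta=1$ gives ratio $O(\sqrt c\log c)$ in polynomial time in case (i), and in case (ii) when $\sigma=O(\sqrt c\,b_{min})$.*

**Proof.** (i) In a topological order every position is a break, so $\kappa\le1$.

(ii) Sort the original nodes by $\delta(v)=\mathrm{dist}(v_s,v)$. Define the excess of an edge $(u,v)$ of $O$ as its budget plus $\delta(u)-\delta(v)$. Excesses are nonnegative, and their sum along $O$ is at most $\sigma$.

Consider a block $(p,p']$ with at least two nodes. It contains only original nodes. Each position $i$ with $p<i<p'$ is crossed backwards by an edge of $O$. The excess of a backward edge is at least the sum of the gaps $\delta(v_{i+1})-\delta(v_i)$ that it crosses. Hence $\delta(v_{p'})-\delta(v_{p+1})\le\sigma$.

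The budget of the subpath of $O$ in this block equals its total excess plus the change in $\delta$ between its ends. It is therefore at most $2\sigma$, which gives $\kappa\le1+2\sigma/b_{min}$. ■

## VI. A Nearly Matching Lower Bound

We now show that the square root cannot be avoided, even with unlimited computation between oracle calls.

**Theorem 3.** *Let $L\ge3$ and $w\ge12$ be integers, and let $m=Lw^2$. There is a query on an acyclic graph with at most $4m$ nodes, whose feasible paths have at least $m$ nodes, with the following property. For every randomized algorithm making fewer than $2^{L-3}$ oracle calls, there is a nonnegative submodular objective, with integer values polynomial in $m$, on which the returned feasible path has score at most*
$$\frac{216\ln(1+2w)}{w}\,OPT$$
*with probability at least $3/4$.*

**Proof.** *The graph.* Put $k=Lw$. Take node sets $\mathcal A$ and $\mathcal B$, each made of $k$ groups of $w$ nodes, and junctions $z_0=v_s,z_1,\dots,z_{k+m}=v_t$.

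- For each node $x$ in the $i$th group of $\mathcal A$, add edges $z_{i-1}\to x\to z_i$ of budget 1 each.
- For the $j$th node $y$ of $\mathcal B$, add edges $z_{k+j-1}\to y\to z_{k+j}$ of budget 1 each, and a bypass $z_{k+j-1}\to z_{k+j}$ of budget 3.

Let $\Delta=2(k+m)+k$. The feasible paths are those that visit one node per group of $\mathcal A$ and omit at most $k$ nodes of $\mathcal B$. The graph has $n=3m+k+1\le4m$ nodes.

*The objectives.* Form $A^*\subseteq\mathcal A$ and $B^*\subseteq\mathcal B$ by choosing one node from each group, uniformly and independently. For a node set $S$, put $A=S\cap\mathcal A$ and $B=\mathcal B\setminus S$. Let $\eta=2/w$. For $Z\in\{A,B\}$, with $Z^*$ the hidden set on the same side, define
$$t_Z=|Z\cap Z^*|,\qquad u_Z=L+\eta|Z|,\qquad \xi_Z=t_Z-2u_Z,\qquad \psi_Z=\psi(t_Z,u_Z),$$
where
$$\psi(t,u)=\begin{cases}2u-t,&t\le u,\\ (3u-t)^2/(4u),&u\le t\le3u,\\ 0,&t\ge3u.\end{cases}$$
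Define $\Gamma$ on $[0,m]$ by $\Gamma(0)=0$ and $\Gamma'(a)=3\ln\frac{L+\eta m}{L+\eta a}$. Then $0\le\Gamma'\le3\ln(1+2w)$ and $\Gamma''(|Z|)=-3\eta/u_Z$. Set
$$\Phi_0=2u_B\Gamma(|A|)+2u_A\Gamma(|B|)+2w\,u_Au_B,\qquad \Phi_1=\Phi_0+\xi_A\xi_B-\psi_A\psi_B.$$
Only $\Phi_1$ depends on the hidden sets.

*Nonnegativity.* We have $0\le\psi_Z\le2u_Z$ and $t_Z\le|Z|\le wu_Z/2$. Hence
$$\xi_A\xi_B-\psi_A\psi_B\ge-2u_At_B-2u_Bt_A\ge-2w\,u_Au_B,$$
so $\Phi_1\ge0$.

*Submodularity.* Extend $|Z|$ and $t_Z$ linearly to fractional indicator vectors of $A$ and $B$. Because $B$ is a complement, it suffices to show that mixed second derivatives are nonpositive within each side and nonnegative across the sides.

The function $\psi$ has a continuous, piecewise smooth gradient, so we may check these signs on each piece and integrate. On every piece,
$$-1\le\psi_t\le0,\qquad0\le\psi_u\le2,\qquad\psi_{tt},\psi_{uu}\ge0,\qquad\psi_{tu}\ge-\frac3{2u}.$$
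Let $\chi_i\in\{0,1\}$ indicate whether node $i$ is in a hidden set. For distinct $i,j\in\mathcal A$,
$$\partial_i\partial_j\psi_A=\chi_i\chi_j\psi_{tt}+\eta(\chi_i+\chi_j)\psi_{tu}+\eta^2\psi_{uu}\ge-3\eta/u_A.$$
Therefore $\partial_i\partial_j\Phi_1\le(\psi_B-2u_B)\,3\eta/u_A\le0$. The side $\mathcal B$ is symmetric.

Now let $i\in\mathcal A$ and $j\in\mathcal B$. We have $\partial_i\xi_A=\chi_i-2\eta$ and $-\partial_i\psi_A\in[-2\eta,\chi_i]$, and likewise for $j$. Thus
$$\partial_i\xi_A\,\partial_j\xi_B\ge\chi_i\chi_j-4\eta+4\eta^2,\qquad\partial_i\psi_A\,\partial_j\psi_B\le\chi_i\chi_j+4\eta^2.$$
Since $\partial_i\partial_j\Phi_0\ge2w\eta^2=4\eta$, we get $\partial_i\partial_j\Phi_1\ge0$. So $\Phi_1$ is submodular as a function of $S$.

To obtain integer values, put $f_b(S)=\lfloor n^2\Phi_b\rfloor+|S|(n-|S|)$ for $b=0,1$. Rounding changes a second difference by less than 2, and the last term has second difference $-2$. Hence $f_1$ is nonnegative and submodular.

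*The gap.* On a feasible path, $|A|,|B|\le k$ and $u_A,u_B\le3L$. Consequently,
$$f_0\le n^2\big(36Lk\ln(1+2w)+18Lk+1\big)\le54\,n^2Lk\ln(1+2w).\tag{4}$$
The path with $A=A^*$ and $B=B^*$ is feasible. On both sides it has $t=k\ge12L$ and $u=3L$, so $\psi=0$ and $\xi\ge k/2$. As $\Phi_0\ge1$, the optimum for $f_1$ is at least $n^2k^2/4$. The right side of (4) is therefore at most $216\ln(1+2w)\,OPT/w$.

*Indistinguishability.* If $t_A\le u_A$ and $t_B\le u_B$, then $\psi=-\xi$ on both sides, and $f_1(S)=f_0(S)$. For a fixed $Z$, the number $t_Z$ is a sum of independent indicators with total mean $\nu=|Z|/w$. Markov's inequality for $2^{t_Z}$ gives
$$\Pr[t_Z>u_Z]\le e^{\nu}\,2^{-L-2\nu}\le2^{-L}.$$

Fix the random bits of the algorithm and answer its calls with $f_0$. Counting its output as one more call, we obtain at most $2^{L-3}$ sets that do not depend on $A^*$ or $B^*$. With probability at least $3/4$, the functions $f_0$ and $f_1$ agree on all of them. The run on $f_1$ is then identical, and its score obeys (4). Averaging over the random bits yields one choice of $A^*,B^*$ for which this happens with probability at least $3/4$. ■

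In these instances $c=\Theta(n)=\Theta(m)$. For an algorithm with $n^{O(\beta)}$ oracle calls, take $L=\Theta(\beta\log m)$ and $w=\Theta(\sqrt{m/L})$. Its ratio is then
$$\Omega\big(\sqrt{c/\beta}\,/\log^{3/2}c\big),$$
a bound that is trivial when $w$ would be below 12. On acyclic graphs, GSD is thus within a factor $O(\log^{5/2}c)$ of the best possible ratio for every $\beta$.

## VII. Conclusion

We have extended the approximation guarantees for CPS-SM from monotone to all nonnegative submodular objectives. The ratio $O(c)$ is attainable in randomized polynomial time on every directed graph. On acyclic graphs, the best polynomial-time ratio in the value oracle model is $\sqrt c$ up to polylogarithmic factors, and we have determined how it falls when more time is allowed. Our results are theoretical: the polynomials have high degree, and we report no experiments. It remains open whether a ratio near $\sqrt c$ is attainable for all queries on graphs with cycles, in particular for round trips.
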